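# Sharp Limits on Variance Heterogeneity for Identifiability Using Majorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dallakyan and Ni (2024) identify a directed acyclic graph (DAG) by assuming that its error variances are weakly majorized by the conditional variances of every ordering. We ask how far the error variances of a linear structural equation model can fall along directed paths before this assumption can fail. Consider DAGs with $p$ nodes, depth $d$, edge strengths at least $s$, and bounded total strength leaving each node. We prove that the largest safe relative fall is of order $(pd)^{-1/2}+d^{-2}$ for $s\le 1/2$, of order $d^{-1}$ for $1/2<s<1$, and of constant order for $s\ge1$. In particular, the assumption tolerates a fall that does not depend on the number of variables, and its tolerance has exactly two phase transitions. The matching counterexamples show that the assumption does not contain the earlier stepwise conditions. We also prove that deciding whether a covariance matrix is compatible with the assumption is $\mathrm{P}^{\mathrm{NP}}$-complete.

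## 1. Introduction

A Gaussian distribution can be written as a linear structural equation model (SEM) in any ordering of its variables. Recovering a causal DAG from observational data therefore requires a reason to prefer one ordering, and the sizes of the error variances are a common choice.

Peters and Bühlmann (2014) prove identifiability when these variances are equal. Ghoshal and Honorio (2018), Chen et al. (2019) and Park (2020) give stepwise conditions, under which sources or sinks can be removed one at a time. Loh and Bühlmann (2014) and Aragam et al. (2019) compare whole DAGs through the sum of their residual variances. Such scores are sensitive to the units of measurement (Reisach et al., 2021; Ng et al., 2024; Seng et al., 2024).

Dallakyan and Ni (2024) replace the sum by a partial order. They assume that the conditional variances of the causal ordering are weakly majorized by those of every other ordering, so that all symmetric, increasing, convex scores are minimized together. Little is known about when these $p!$ comparisons actually hold. The closest result is due to Chang and Kim (2025, Lemma 4), who establish them when the error variances never decrease along the causal ordering. For the comparison of sums alone, Loh and Bühlmann (2014, Theorem 9) allow a variance ratio of one plus a score gap divided by $p$.

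In this paper, we ask how much decrease in the error variances the majorization assumption can absorb. We determine the answer up to constant factors for every dimension, depth and minimum edge strength. To our knowledge, this is the first guarantee for the assumption that permits an arbitrary pattern of decreases of a size independent of $p$. We then show that no efficient general check can replace such guarantees unless $\mathrm P=\mathrm{NP}$, which addresses the testing problem raised by Dallakyan and Ni (2024).

## 2. Preliminaries

Let $G$ be a DAG with node set $V$, and let

$$X_k=\sum_{j\to k}\beta_{kj}X_j+\varepsilon_k, \tag{1}$$

where the errors $\varepsilon_k\sim N(0,\sigma_k^2)$ are independent and $\sigma_k>0$. Write $\Sigma$ for the covariance matrix and $x_j=\sigma_j^2$. For an ordering $\rho$, the **pivot** of node $j$ is

$$y_j=\operatorname{var}(X_j\mid X_i:\ i\text{ precedes }j\text{ in }\rho).$$

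The vector $\boldsymbol y_\rho$ of pivots is the squared Cholesky diagonal of the permuted covariance matrix. It equals $\boldsymbol x$ when $\rho$ is topological. All results extend to non-Gaussian errors if pivots are defined through the Cholesky factor.

### 2.1 Majorization

We write $\boldsymbol x\prec_w\boldsymbol y$ if, for every $k$, the sum of the $k$ largest entries of $\boldsymbol x$ is at most the corresponding sum for $\boldsymbol y$. For positive vectors, this is equivalent (Marshall et al., 2011, Chapter 4) to

$$\sum_j(x_j-t)_+\le\sum_j(y_j-t)_+\qquad\text{for all }t>0. \tag{2}$$

**Assumption 1** (Dallakyan and Ni, 2024). $\boldsymbol x\prec_w\boldsymbol y_\rho$ for every ordering $\rho$.

### 2.2 Strength, depth and drop

The **strength** of an edge $j\to k$ is $\beta_{kj}^2\sigma_j^2/\sigma_k^2$. It is unchanged when the variables are rescaled. Fix $s>0$ and $K\ge\max(5,s)$.

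**Definition 2.1.** For $2\le d\le p$, the class $\mathcal M(p,d)$ consists of the models (1) on at most $p$ nodes in which

1. every directed path has at most $d$ nodes;
2. every edge has strength at least $s$;
3. the strengths of the edges leaving any node sum to at most $K$.

In-degrees, marginal variances and the condition number are unrestricted, and faithfulness is not assumed. Under equal variances, Daskalakis et al. (2025) show that the quantities in items 2 and 3 govern the sample complexity.

**Definition 2.2.** The **drop** of a model is

$$\delta=\max\{\log(\sigma_j^2/\sigma_k^2):\ j=k\text{ or }j\text{ is an ancestor of }k\}.$$

The drop places no limit on increases in variance. The setting of Chang and Kim (2025) is $\delta=0$.

## 3. Tolerance of the Majorization Assumption

The bivariate case gives a benchmark. Let $1\to2$ have strength $s$ and let $\boldsymbol x=(r,1)$. The reversed ordering has pivots $r/(1+s)$ and $1+s$, so Assumption 1 fails exactly when $r>1+s$.

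For general DAGs, define

$$\phi(p,d)=\begin{cases}\dfrac1{\sqrt{pd}}+\dfrac1{d^2}, & 0<s\le\frac12,\\[2mm] \dfrac1d, & \frac12<s<1,\\[2mm] 1,& s\ge1.\end{cases}$$

The next theorem is our main result. Its two parts are proved in Appendices A and B.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $s$ and $K$, such that the following hold for all $2\le d\le p$.*

*(a) Every model in $\mathcal M(p,d)$ with drop at most $c\,\phi(p,d)$ satisfies Assumption 1. Moreover, $\sum_jy_j>\sum_jx_j$ for every non-topological ordering.*

*(b) Some model in $\mathcal M(p,d)$ violates Assumption 1, although its error variances take only two values and the logarithm of their ratio is at most $C\,\phi(p,d)$.*

The transitions arise as follows. A node placed before one of its parents acts as a noisy measurement of its last-placed parent, with relative precision at least $s$. For $s\ge1$, one such measurement keeps the parent's pivot from exceeding its error variance. For $s>1/2$, two of them push the pivot below the error variance by a fixed factor. Long reversed paths can then be cheap, but each branching has a fixed cost. For $s\le1/2$, reversed paths can branch almost freely. In that regime the tolerance decreases with $p$ until $p$ is of order $d^3$, and then stays at order $d^{-2}$.

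**Remark 3.2.** For every $s$, the proof gives the explicit sufficient condition

$$\delta\le\frac{s^2}{8(1+K)^2d^2}.$$

Under part (a), the least-squares score is minimized exactly at the topological orderings, and regression along any of them recovers $G$. Uniformly over $\mathcal M(p,d)$, the condition of Loh and Bühlmann (2014) gives at best a tolerance of order $1/p$, since a single isolated edge bounds their gap. Part (a) improves this order whenever $d=o(p)$.

## 4. Weak majorization and the stepwise conditions

Let $1,\dots,p$ be a topological ordering. The forward and backward conditions of Park (2020) require, whenever $j$ is an ancestor of $k$,

$$\sigma_j^2<\operatorname{var}(X_k\mid X_1,\dots,X_{j-1}),\qquad \sigma_k^2>\operatorname{var}(X_j\mid X_i: i\le k,\ i\ne j). \tag{3}$$

A standard argument (cf. Ghoshal and Honorio, 2018; Chen et al., 2019) shows that both hold when $\delta<\log(1+s)$. The parent $l$ of $k$ with the largest index satisfies $l\ge j$, and $\varepsilon_l$ enters $X_k$ with coefficient $\beta_{kl}$. Hence the first conditional variance is at least $(1+s)\sigma_k^2$. Also, $j$ has a child among $1,\dots,k$, so the $j$th diagonal entry of the precision matrix of $(X_1,\dots,X_k)$ is at least $(1+s)/\sigma_j^2$. This gives the second inequality.

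Combining this with Theorem 3.1(b) gives the following.

**Corollary 4.1.** *For every $s<1$ and all sufficiently large $d$, some model in $\mathcal M(p,d)$ satisfies both conditions in (3) and violates Assumption 1.*

Theorem 4.1 in the arXiv version of Dallakyan and Ni (2024), also reported by Ni (2026), asserts that Park's conditions imply Assumption 1. The corollary shows that this implication is false. Its proof uses the conditions in the form (3), but treats only pivot vectors that differ from $\boldsymbol x$ in two coordinates.

**Example 4.2.** Take the chain $1\to\dots\to42$ with unit error variances and marginal variances

$$v_1=1,\qquad v_j=2e^{(20-|j-22|)/10}\quad(j\ge2).$$

Its strengths $(v_{j+1}-1)/v_j$ all exceed $0.45$. In the reversed ordering, node $42$ has pivot $2$ and node $j<42$ has pivot $v_j/v_{j+1}$.

Rescale so that nodes $2,\dots,21$ have error variance $e^{0.1}$ and the others have $e^{-0.1}$. Then $\delta=0.2<\log1.45$, so (3) holds. The reversed pivots become $2e^{-0.1}$, $e^{-0.1}/2$ and forty ones. Their twenty largest entries sum to about $20.81$, while those of $\boldsymbol x$ sum to about $22.10$.

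## 5. Testing the assumption

Outside the range of Theorem 3.1(a), one may try to check the assumption directly. Call an ordering $\pi$ **least** if $\boldsymbol y_\pi\prec_w\boldsymbol y_\rho$ for all $\rho$. A covariance matrix comes from a model satisfying Assumption 1 exactly when it has a least ordering. The proof of the next result is in Appendix C.

**Theorem 5.1.** *Let the input be a rational positive definite matrix. Deciding whether a specified ordering is least is coNP-complete. Deciding whether a least ordering exists is $\mathrm P^{\mathrm{NP}}$-complete.*

Here $\mathrm P^{\mathrm{NP}}$ denotes polynomial time with an NP oracle. Thus, unless $\mathrm{NP}=\mathrm{coNP}$, neither compatibility nor incompatibility with Assumption 1 always has a short certificate.

## 6. Conclusion and Discussion

We have determined the order of the variance drop that the majorization assumption tolerates in linear SEMs. It is comparable to the tolerance of the stepwise conditions when the DAG is shallow or all strengths are at least one. Otherwise it is smaller, at a rate that changes at strength $1/2$.

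We have not optimized the constants. The extremal models for $s\le1/2$ have large in-degrees, and the rate under an in-degree bound remains open. Nonlinear additive noise models need other arguments, because the product of their conditional variances depends on the ordering.

## A. Proof of Theorem 3.1(a)

Fix a model in $\mathcal M(p,d)$ and an ordering $\rho$. Put

$$u_j=\log(y_j/x_j),\qquad g(u)=e^u-1-u,\qquad \xi=\sum_jg(u_j),\qquad m_+=\#\{j:u_j>0\}.$$

The pivots of any ordering multiply to $\det\Sigma$, so $\sum_ju_j=0$. Rescaling does not change the $u_j$. In the proofs of Lemmas A.1 and A.2 we therefore take every $x_j=1$.

Call $k$ **displaced** if one of its parents follows it in $\rho$. In that case, let $\lambda(k)$ be the parent placed last. Put $n_j=\#\lambda^{-1}(j)$. A node that is not displaced has $y_k\le x_k$, so $u_k>0$ implies that $k$ is displaced. A set is **ancestral** if it contains the parents of all its members.

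**Lemma A.1.** *Let $a=s/(1+K)$.*

*a. For every $j$, $\ s\,n_j+\mathbf 1\{j\text{ is not displaced}\}\le e^{-u_j}\le1+K$.*

*b. If an ancestral set $A$ contains $m_A$ displaced nodes, then $\sum_{j\in A}(-u_j)_+\ge a\,m_A/d$.*

**Proof of a.** Conditioning on all other variables gives

$$1/y_j\le(\Sigma^{-1})_{jj}=1+\sum_k\beta_{kj}^2\le1+K.$$

For the other bound, recall that predictors with uncorrelated errors of variances $1/w_i$ have a weighted average with mean squared error $1/\sum_i w_i$.

If $\lambda(k)=j$, then $k$ and all its other parents precede $j$. Hence $X_j+\varepsilon_k/\beta_{kj}$ is a linear function of the predecessors of $j$, and it predicts $X_j$ with precision $\beta_{kj}^2\ge s$. If $j$ is not displaced, $X_j-\varepsilon_j$ is a further predictor, with precision $1$. These errors are independent, and the bound follows.

**Proof of b.** Let $S$ be ancestral. For $j\in S$, let $\tilde y_j$ be the variance of $X_j$ given its predecessors in $S$. The corresponding residual is independent of $\varepsilon_k$ for $k\notin S$. Combining predictors as before gives

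$$1/y_j\ge1/\tilde y_j+s\,\#\{k\notin S:\lambda(k)=j\}.$$

Since $\prod_{j\in S}\tilde y_j=\det\Sigma_{S,S}=1$ and $y_j\ge1/(1+K)$,

$$-\sum_{j\in S}u_j=\sum_{j\in S}\log\frac{\tilde y_j}{y_j}\ge\sum_{j\in S}\Big(1-\frac{y_j}{\tilde y_j}\Big)\ge a\,\#\{k\notin S:\lambda(k)\in S\}. \tag{4}$$

Let $h(j)$ be the largest number of nodes on a directed path ending at $j$. Apply (4) to the ancestral sets $S_l=\{j\in A:h(j)\le l\}$ for $1\le l<d$. Each left side is at most $\sum_{j\in A}(-u_j)_+$. Each displaced $k\in A$ is counted on the right when $l=h(k)-1$. Summing over $l$ proves the claim. ∎

The next lemma bounds the score gap per affected node. Loh and Bühlmann (2014) use a normalized gap of this kind as a hypothesis.

**Lemma A.2.** *If $\rho$ is not topological, then $\xi\ge\xi_0:=g(-\log(1+s))$. For every $\rho$ we have $\xi\ge\gamma m_+$, where one may take*

$$\gamma=\frac{a^2}{2d^2}\ \text{ for any }s,\qquad \gamma=\frac{c_1}{d}\ \text{ for }s>\tfrac12,\qquad \gamma=c_1\ \text{ for }s\ge1.$$

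*Here $c_1=(s/K)\min\{1,\xi_0,g(-\log (2s))\}$.*

**Proof.** Lemma A.1(b) with $A=V$ gives $\sum_j(u_j)_+=\sum_j(-u_j)_+\ge am_+/d$. Since $g(u)\ge u^2/2$ for $u\ge0$, the Cauchy–Schwarz inequality gives the first value of $\gamma$.

The map $\lambda$ defines a forest. Call $j$ a *root* if it is not displaced and $n_j\ge1$. Call a displaced node $j$ a *fork* if $n_j\ge2$, and a *leaf* if $n_j=0$.

Iterating $\lambda$ from a displaced node follows a directed path backwards and ends at a root. By Lemma A.1(a), a root has $u_j\le-\log(1+s)$. This proves $\xi\ge\xi_0$ for non-topological $\rho$.

Now let $s>1/2$. A fork has $u_j\le-\log(2s)<0$. The number of displaced nodes is $\sum_jn_j$, and $n_j\le K/s$. Therefore

$$\#\text{leaves}=\sum_{\text{roots}}n_j+\sum_{\text{forks}}(n_j-1)\le\frac Ks\,(\#\text{roots}+\#\text{forks})\le\frac{\xi}{c_1}.$$

Every displaced node is reached from a leaf by iterating $\lambda$, so $m_+\le d\cdot\#\text{leaves}$. This gives the second value of $\gamma$.

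If $s\ge1$, Lemma A.1(a) shows that $u_j>0$ forces $n_j=0$. Then $m_+\le\#\text{leaves}$, which gives the third value. ∎

We next use a conditioning step that also underlies Chang and Kim (2025, Lemma 4). Suppose $U$ contains all descendants of its members. Given $X_{V\setminus U}$, the vector $X_U$ follows, up to a shift, the SEM obtained by deleting $V\setminus U$. This **restricted model** lies in $\mathcal M(p,d)$ and has drop at most $\delta$. Its pivots in the ordering induced by $\rho$ satisfy

$$y_j^U\le y_j,\qquad j\in U. \tag{5}$$

Let $\hat x_j$ be the largest error variance among $j$ and its ancestors. Then $e^{-\delta}\hat x_j\le x_j\le\hat x_j$, and (5) applies to every set $U_t=\{j:\hat x_j>t\}$.

**Lemma A.3.** *If $\delta\le1/4$ and $\delta^2\le\gamma/8$, then $\sum_j(y_j-x_j)\ge\frac14\,\xi\min_j\hat x_j$.*

**Proof.** Let $\psi(u)=e^u-1$ for $u\le0$ and $\psi(u)=e^{-\delta}(e^u-1)$ for $u>0$. The function $\psi$ is increasing, and $y_j-x_j\ge\hat x_j\psi(u_j)$. For $u>0$,

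$$\psi(u)\ge(1-\delta)(u+g(u))\ge u+\frac{g(u)}2+\frac{u^2}8-\delta u\ge u+\frac{g(u)}2-2\delta^2.$$

For $u\le0$ we have $\psi(u)=u+g(u)$. Lemma A.2 now gives

$$\sum_j\psi(u_j)\ge\xi/2-2\delta^2m_+\ge\xi/4.$$

The same calculation applies to each restricted model. By (5) and the monotonicity of $\psi$, it follows that $\sum_{j\in U_t}\psi(u_j)\ge0$ for all $t$. Since $U_t=V$ for $t<\min_j\hat x_j$,

$$\sum_j\hat x_j\psi(u_j)=\int_0^\infty\sum_{j\in U_t}\psi(u_j)\,dt\ge\frac\xi4\min_j\hat x_j.\qquad∎$$

**Proof of Theorem 3.1(a).** It suffices to prove the conclusion under each of the following hypotheses:

- (i) $\delta\le\gamma/4$, for an applicable $\gamma$ from Lemma A.2;
- (ii) $\delta\le c_2/\sqrt{pd}$, for a sufficiently small $c_2=c_2(s,K)$.

Lemma A.3 applies in both cases. Under (i) we use $\gamma\le1$. Under (ii) we use $\delta\le c_2/d$ and $\gamma=a^2/(2d^2)$. Together with $\xi\ge\xi_0$, this proves the strict inequality between sums.

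It remains to verify (2) for a given $t>0$. Nodes outside $U_t$ contribute nothing to its left side, so by (5) we may pass to the model restricted to $U_t$. This leaves $\hat x_j$ unchanged on $U_t$. After a common rescaling, we may thus assume that $t=1$ and that $\hat x_j>1$ for all $j$. In particular, $x_j>e^{-\delta}$.

Put $R_j=(1-y_j)_+-(1-x_j)_+$. The right side of (2) minus the left side is

$$\Phi=\sum_j(y_j-x_j)+\sum_jR_j\ge\frac\xi4+\sum_jR_j.$$

Let $Q=\{j:x_j<1,\ u_j>0\}$ and $q=|Q|$. We have $R_j\ge0$ outside $Q$ and $R_j\ge-\delta$ on $Q$. Hence

$$\Phi\ge\xi/4-\delta q. \tag{6}$$

*Case (i).* Since $q\le m_+\le\xi/\gamma$, (6) gives $\Phi\ge0$.

*Case (ii).* Let $A$ consist of $Q$ and its ancestors. On $A$ we have $x_j<e^\delta\le1+2\delta$. If $j\in A$ and $u_j<0$, then $j\notin Q$ and

$$R_j\ge x_j-y_j-(x_j-1)_+\ge y_j|u_j|-2\delta\ge\frac{|u_j|}{2(1+K)}-2\delta.$$

The last step uses $y_j\ge x_j/(1+K)$ and $x_j\ge1/2$. All nodes of $Q$ are displaced, so Lemma A.1(b) yields

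$$\sum_jR_j\ge\frac{a'q}{d}-3p\delta,\qquad a'=\frac a{2(1+K)}.$$

If $\sum_jR_j\ge0$, we are done. Otherwise $1\le q<3pd\delta/a'$, and the ordering is not topological. Then (6) gives

$$\Phi\ge\xi_0/4-3pd\delta^2/a'\ge\xi_0/4-3c_2^2/a',$$

which is nonnegative for small $c_2$. ∎

## B. Proof of Theorem 3.1(b)

We build models with unit error variances and then rescale them. The notation $u_j$ and $g$ is as in Appendix A.

**Lemma B.1.** *Given a model, an ordering and $\eta>0$, put*

$$E=\sum_{u_j>0}g(u_j)+\sum_{u_j<-\eta}|u_j|,\qquad m_\eta=\#\{j:u_j\ge\eta\}.$$

*If $\eta m_\eta>E$, then some rescaling with error variances in $\{e^{-\eta},e^\eta\}$ violates Assumption 1.*

**Proof.** Set $x_j=e^\eta$ if $-\eta\le u_j<0$, and $x_j=e^{-\eta}$ otherwise. Then

$$(y_j-1)_+-(x_j-1)_+=\begin{cases}e^{u_j-\eta}-1\le u_j-\eta+g(u_j),&u_j\ge\eta,\\ 0\le u_j,&0\le u_j<\eta,\\ e^{\eta+u_j}-e^\eta\le u_j,&-\eta\le u_j<0,\\ 0=u_j+|u_j|,&u_j<-\eta.\end{cases}$$

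Since $\sum_ju_j=0$, these terms sum to at most $E-\eta m_\eta<0$. Thus (2) fails at $t=1$. ∎

### B.1 Four operations

We maintain a collection of mutually independent **live** nodes, starting from a single source. The **level** of a live node is its marginal variance. An operation consumes live inputs and creates live outputs, using fresh standard normal errors $\varepsilon,\varepsilon'$. Its inputs and any auxiliary nodes are then **retired**.

The ordering $\rho$ begins with the nodes that are live at the end. By independence, their pivots equal their levels. It continues with the nodes retired by the last operation, then those retired by the previous one, and so on.

The nodes listed before an operation's retired nodes are its outputs, the live nodes it left untouched, and nodes created later. The untouched nodes are independent of everything in the operation. The later nodes are functions of the live nodes and fresh errors. Hence a retired node's pivot can be computed by conditioning only on the operation's outputs and on the nodes already listed from that operation.

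Each pivot below follows from the identity

$$\operatorname{var}(Z\mid \alpha Z+W)=\frac{\operatorname{var}(Z)\operatorname{var}(W)}{\operatorname{var}(\alpha Z+W)}$$

for independent Gaussian $Z$ and $W$.

**Step from level $v$ to level $v'>1$.** Set $Z'=\sqrt{(v'-1)/v}\,Z+\varepsilon$. The strength is $(v'-1)/v$, and $Z$ has pivot $v/v'$.

**Merge of two nodes of level $4$.** Set $Z'=\sqrt3\,Z_1+(\sqrt3/2)Z_2+\varepsilon$, which has level $16$. The strengths are $3$ and $3/4$. Listed as $Z_1,Z_2$, both inputs have pivot $1$.

**Split at level $v\ge2$.** Put $v'=1+v/2$ and

$$Z'=\frac Z{\sqrt2}+\varepsilon,\qquad Z''=\sqrt{\frac{v'}v}\Big(Z-\frac v{\sqrt2\,v'}Z'\Big)+\varepsilon'.$$

The bracket is the residual of $Z$ on $Z'$ and has variance $v/v'$. Thus the outputs $Z'$ and $Z''$ are independent, with levels $v'$ and $2$. The input has pivot $v/(v+2)$. The edges $Z\to Z'$, $Z\to Z''$ and $Z'\to Z''$ have strengths $1/2$, $1/2+1/v$ and $v/(v+2)$, all in $[1/2,1]$.

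**Pump from level $v\ge2$ to level $v'\in(v,1/\eta]$.** Let $n=\lceil\eta^{-1}\log(v'/v)\rceil$, and let $v=v_0<\dots<v_n=v'$ be a geometric progression. Put $\alpha=\sqrt{1-1/v}$ and $b_i=\sqrt{v_i-v_{i-1}}$. Then $b_i^2\le\eta v_i\le1$. Introduce new sources $S_1,\dots,S_n$ and set

$$Y=\alpha Z-\sum_iS_i+\varepsilon,\qquad Z'=\alpha Y+\sum_i(\alpha+b_i)S_i+\varepsilon'.$$

Both $Y_0=\alpha Z+\varepsilon$ and $Z_0=\alpha Y_0+\varepsilon'$ have variance $v$. The output $Z'=Z_0+\sum_ib_iS_i$ therefore has level $v'$.

List the retired nodes as $S_n,\dots,S_1,Y,Z$. The pivot of $S_i$ is $v_{i-1}/v_i\in[e^{-\eta},1)$. The pivots of $Y$ and $Z$ are $\operatorname{var}(Y_0\mid Z_0)=1$ and $\operatorname{var}(Z\mid Y_0)=1$. All strengths are at least $1/2$, and those leaving $S_i$ sum to at most $5$.

### B.2 The constructions

**Any $s$.** The bivariate model of Section 3, with $r=2(1+s)$, gives a bound of constant order. This settles $s\ge1$. It also settles every case in which $d$ is bounded in terms of $s$.

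**The case $s<1$.** Choose an integer $w\ge2$ with $(1-1/w)^2\ge s$. Put $\ell=\lfloor(d-w)/2\rfloor$ and $\eta=w/\ell$. We may assume $\ell\ge w^2$, so that $\eta\le1/w$.

Step through the levels $1,2,\dots,w$. Then take $\ell$ steps that multiply the level by $e^\eta$, followed by $\ell$ steps that divide it by $e^\eta$. This chain has at most $d$ nodes. Its strengths lie between $e^{-\eta}(1-1/w)\ge s$ and $2$. Moreover,

$$E\le g(\log w)+\log w+\ell\,g(\eta)\le w-1+\ell\eta^2.$$

Here and below we use $g(u)\le u^2$ on $[0,1]$, with strict inequality for $u>0$. Since $\ell\eta^2=w^2/\ell\le1$, we obtain $E<w=\eta\ell\le\eta m_\eta$. Lemma B.1 gives a violation with log variance ratio $2\eta=O(1/d)$. This settles $1/2<s<1$.

**The case $s\le1/2$.** Let $N=2^L\ge16$, let $\ell\ge5N$ be an integer, and put $\eta=3/(N\ell)$. Then $(N+3)^2\le1/\eta$. Perform the following operations.

1. Step from the source to level $2$. Call the resulting live node the trunk.
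2. For $i=N,N-1,\dots,1$, pump the trunk to level $(i+3)^2$ and split it. Keep $Z'$ as the trunk. For $i\ge2$ its level $1+(i+3)^2/2$ is below $(i+2)^2$, so the next pump is possible. The trunk ends at level $9$.
3. Pump each of the $N$ other live nodes from level $2$ to level $16$.
4. For $r=0,\dots,L$, lower each of the $N2^{-r}$ live nodes of level $16$ to level $4$, using $\ell_r=4\lceil\ell2^{-r/2}\rceil$ steps of equal ratio. If $r<L$, merge the results in pairs.

Each lowering step has strength between $\frac34\cdot4^{-1/4}>\frac12$ and $1$. Hence all strengths in the model are at least $1/2$. A node other than a pump source sends total strength at most $3$ into the operation that retires it, and at most $1$ more if it is the output $Z'$ of a split. All outgoing totals are therefore at most $5$.

We now bound $E$. The two final live nodes contribute $g(\log9)+g(\log4)<8$. The lowering steps contribute at most

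$$\sum_{r=0}^LN2^{-r}\frac{(\log4)^2}{\ell_r}\le\frac N{2\ell}\sum_{r\ge0}2^{-r/2}<1.$$

No other node has $u_j>0$. Only the initial source and the inputs of splits can have $u_j<-\eta$, and they contribute at most

$$\log2+\sum_{i\ge1}\frac{2}{(i+3)^2}<2.$$

Thus $E<11$.

Round $r=0$ has $4N\ell$ nodes with $u_j=(\log4)/(4\ell)\ge\eta$. Therefore $\eta m_\eta\ge12>E$, and Lemma B.1 gives a violation with log variance ratio $6/(N\ell)$.

It remains to count nodes. The depth is $O(N+\sum_r\ell_r)=O(\ell)$. The first pump uses $O(\eta^{-1}\log N)$ sources. Each of the other $2N-1$ pumps raises the level by a factor of at most $8$ and uses $O(1/\eta)$ sources. There are $O(N\ell)$ further nodes. So, for an absolute constant $C_0$, the depth is at most $C_0\ell$ and the number of nodes is at most $C_0N^2\ell$.

Take $\ell=\lfloor d/C_0\rfloor$ and $N_0=\min(\sqrt{p/d},\,\ell/5)$. If $N_0\ge16$, let $N$ be the largest power of two not exceeding $N_0$. The model then lies in $\mathcal M(p,d)$, and

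$$\frac6{N\ell}=O\Big(\frac1{\sqrt{pd}}+\frac1{d^2}\Big).$$

If $N_0<16$, then either $d$ is bounded or $p<256d$. The bivariate model covers the first case. The chain covers the second, since then $1/d<16/\sqrt{pd}$. ∎

## C. Proof of Theorem 5.1

Borsik and Madarasi (2025) prove related hardness results for balancing the in-degrees of acyclic orientations. The reduction below works directly with pivots.

**Membership.** Pivots are ratios of principal minors, so their partial sums are rationals of polynomial bit length. A violating ordering certifies that a given ordering is not least, which places the first problem in coNP.

For the second problem, binary search with an NP oracle finds, for each $k$, the minimum over orderings of the sum of the $k$ largest pivots. One further query asks whether a single ordering attains all these minima.

**Encoding a graph.** Take an undirected graph with positive rationals $t_v$ and $a_v$ at each vertex, and put $h_v=1+a_v^2$. With independent $\zeta_v,\varepsilon_v\sim N(0,t_v)$, define

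$$Y_v=a_v\zeta_v+\varepsilon_v,\qquad Z_v=\zeta_v+M\sum_{w\sim v}Y_w,$$

where $M$ is an integer with $M^2\min_vt_v>2\sum_vh_vt_v$. Call an ordering *legal* if each $Z_v$ follows all $Y_w$ with $w\sim v$.

In a legal ordering, observing $Z_v$ amounts to observing $\zeta_v$. The two pivots at $v$ are $(t_v,t_v)$ if $Z_v$ precedes $Y_v$, and $(h_vt_v,t_v/h_v)$ otherwise.

The vertices of the first kind form an independent set $I$, since two adjacent ones would force a cycle of precedences. Every independent set occurs: list the $Y$'s outside $I$, the $Z$'s in $I$, the $Y$'s in $I$, and then the remaining $Z$'s.

In an illegal ordering, consider the first $Z_v$ that precedes some $Y_w$ with $w\sim v$. No earlier variable involves $\varepsilon_w$, so this pivot is at least $M^2t_w$. It exceeds the sum of the pivots of any legal ordering. Illegal orderings can therefore be ignored.

By (2), a legal ordering is least exactly when its set $I$ maximizes the gain $\sum_{v\in I}P_v(t)$ for all $t\ge0$ simultaneously, where

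$$P_v(t)=(h_vt_v-t)_++(t_v/h_v-t)_+-2(t_v-t)_+.$$

We have $0\le P_v\le(h_v-1)t_v$. The function equals $t_v(h_v-1)^2/h_v$ on $[0,t_v/h_v]$ and vanishes for $t\ge h_vt_v$.

**A specified ordering.** Take all $t_v=a_v=1$. The ordering built from $I$ is least exactly when $I$ is a maximum independent set. Deciding this is coNP-hard. Indeed, $k$ new mutually nonadjacent vertices, each joined to every vertex of a given graph, form a maximum independent set exactly when that graph has no independent set of size $k+1$.

**Existence.** We use the following form of Krentel's (1988) theorem. Given a satisfiable CNF formula with distinguished variables $z_1,\dots,z_n$, consider their lexicographically greatest value that extends to a satisfying assignment. Deciding whether $z_n=1$ in this value is $\mathrm P^{\mathrm{NP}}$-complete.

Form the usual *base* graph of the formula. Each variable has two adjacent literal vertices. Each clause has a clique with one vertex per literal, and that vertex is joined to the opposite literal vertex. The literal vertices of maximum independent sets describe exactly the satisfying assignments. Give all base vertices $(t_v,h_v)=(1,2)$.

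For $i=1,\dots,n$, add a vertex $r_i$ with parameters $(8^{-i},2)$, adjacent only to the literal vertex $\bar z_i$. With $\theta=8^{-n-2}$, add vertices $e$ and $f$ with parameters $(3\theta,2)$ and $(\theta,5)$. Join $e$ and $f$ to each other and to the literal vertex $z_n$. The resulting covariance matrix is rational and has polynomial bit length.

For $0\le i\le n$, a vertex with parameters $(8^{-i},2)$ has gain $8^{-i}/2$ on $[0,8^{-i}/2]$. The combined gain of $r_{i+1},\dots,r_n,e,f$ vanishes outside this interval and is at most $8^{-i}(1/7+7/64)<8^{-i}/2$.

Rank independent sets first by their number of base vertices, and then lexicographically by membership of $r_1,\dots,r_n$. By the preceding bound, a set of higher rank has at least as much gain for every $t$, and strictly more at $t=0$. The sets of highest rank encode the lexicographically greatest value of $(z_1,\dots,z_n)$.

If $z_n=1$ in that value, these sets contain neither $e$ nor $f$. They have identical gains, so a least ordering exists.

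If $z_n=0$, they may contain either $e$ or $f$, but not both. We have

$$P_e(0)=1.5\,\theta<3.2\,\theta=P_f(0),\qquad P_e(5\theta)=\theta>0=P_f(5\theta).$$

No independent set maximizes the gain at both points, so no least ordering exists. ∎
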